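# What Does Large Margin Nearest Neighbor Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor classifiers depend heavily on the distance they use, and Large Margin Nearest Neighbor (LMNN) is the standard method for learning it. However, it has not been known which metric LMNN finds, nor whether this metric classifies better than the Euclidean one. We answer both questions in the large sample limit, in fixed dimension. If the classes overlap, however slightly, the learned matrix converges up to scale to the identity, and the excess risk has the same leading terms as without learning. If the labels are deterministic and change across a smooth surface, then for a fixed number of neighbors the limit is $I+W$, with $W$ positive semi-definite of trace one. The error then decreases by less than 30%, and we give the sharp constant. In both cases, LMNN keeps the convergence rate of the ambient dimension, even when a single feature is relevant.

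## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule is used in most areas where examples can be compared. Its main weakness is that the Euclidean distance weighs all features equally, so irrelevant ones slow down its convergence. Metric learning is meant to remove this weakness. The best known algorithm is LMNN [19], which fits a Mahalanobis distance by convex optimization and then votes among the nearest neighbors for that distance.

Theory has said little about whether this works. The survey of Bellet, Habrard and Sebban [3] singles out as an open problem the link between a learned metric and the performance of the algorithm that uses it, in particular $k$-NN. For LMNN there are three obstacles. The objective is built from neighborhoods that shrink as the sample grows, its minimizer diverges, and the same labels serve both to fit the metric and to vote.

In this paper, we solve this problem for LMNN in fixed dimension $d$, by computing the limit of the learned metric and the leading term of the resulting risk. For $n$ examples, and under the conditions of Section 3, we show the following.

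- **Overlapping classes.** For every $k=o(n)$, including constant $k$, LMNN returns the Euclidean metric in the limit (Theorem 6). For smooth problems and $k\to\infty$, the excess risk has the same first-order expansion as that of Euclidean $k$-NN (Theorem 8).
- **Deterministic labels.** The condition number of the learned matrix stays bounded for every $k=o(n)$. For $k=o(n^{1/(d+1)})$, its limit is at most 2 (Theorem 11). For constant odd $k$, the error is asymptotically at least $2^{-(d-1)/(2d)}$ times the Euclidean error, with equality for halfspaces (Theorem 13).

Section 2 reviews earlier work, and Section 3 defines the algorithm and our assumptions. Section 4 contains the results, which Section 5 illustrates on three examples.

## 2 Related Work

We first recall what is known about learned metrics and about the risk of $k$-NN, then credit the tools we use. Throughout, $|v|$ is the Euclidean norm, $|v|_M^2=v^TMv$ and $[a]_+=\max(a,0)$. We write $B(x,t)$ for a closed Euclidean ball, $\omega_d$ for the volume of the unit ball, and $\chi(M)$ for the ratio of the extreme eigenvalues of $M$. "With high probability" (w.h.p.) means with probability tending to one.

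**Guarantees for metric learning** mostly bound the gap between the empirical and true values of a loss, through stability [9] or uniform convergence [17]. Guarantees for the final predictor are available when it is a linear separator built from the learned similarity [2, 5]. For $k$-NN, Hatko [7] proves consistency for suitably bounded norms chosen independently of the sample, and for a two-stage rule on a split sample. Pestov [13] asks whether LMNN is universally consistent. Our question is different: Euclidean $k$-NN is already consistent, so consistency cannot tell whether learning helps.

**Target neighbors** are chosen by LMNN before learning, with the Euclidean distance. Weinberger and Saul [19] recognize this as a possible weakness and propose to run several passes. Wang, Woznica and Kalousis [18] observe informally that the learned metric reflects the initial neighborhoods. This is the closest precedent we know for Theorem 6, which shows that with overlapping classes the limit reflects nothing else.

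**Risk expansions** for Euclidean $k$-NN are due to Hall, Park and Samworth [6] and Samworth [15]. The formula in Lemma 7 is theirs. We prove that it also holds, in probability, for metrics fitted on the voting sample that approach the Euclidean one. Noh, Zhang and Lee [11] use the dependence of the bias on the metric to design local metrics.

**Tools.** We pass from local Poisson limits to laws of large numbers in the manner of Penrose and Yukich [12], and from convex objectives to their minimizers as in [1, 8]. The convergence of graph cuts to weighted surface areas, which underlies Lemma 9, is known from [10, 4]. The stationarity argument in Theorem 11 resembles Petty's description of the position of minimal surface area [14].

## 3 Large Margin Nearest Neighbor Classification

This section defines the algorithm, then the distributions on which we study it. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ and $d\ge2$. The label $Y$ takes finitely many values $y$, with probabilities $\pi_y\in(0,1)$. The law $P$ of $X$ has a bounded density $f$. The measure $P_y=\Pr(X\in\cdot\,,Y=y)$ has density $f_y$, so $f=\sum_yf_y$. The number of neighbors $k=k_n\ge1$ satisfies $k/n\to0$, and we set
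$$r=(k/n)^{1/d}.$$

### 3.1 Objective and Classifier

The *targets* $T_i$ of example $i$ are its $k$ Euclidean nearest neighbors among the other examples of label $Y_i$. Let $R_i$ be the distance to the farthest of them. For a fixed $\mu\in(0,1)$, LMNN minimizes over positive semi-definite (PSD) matrices the convex function
$$F_n(M)=(1-\mu)\,\mathrm{Pull}_n(M)+\mu\,\mathrm{Push}_n(M),$$
where
$$\mathrm{Pull}_n(M)=\sum_i\sum_{j\in T_i}|X_i-X_j|_M^2,$$
$$\mathrm{Push}_n(M)=\sum_i\sum_{j\in T_i}\sum_{l:\,Y_l\ne Y_i}\big[1+|X_i-X_j|_M^2-|X_i-X_l|_M^2\big]_+ .$$

We allow some slack, which will let us treat several passes. Let $\theta_n\in[0,1]$ tend to zero. Call $T_i$ *admissible* if it consists of $k$ other examples of label $Y_i$ within distance $(1+\theta_n)R_i$ of $X_i$. We only require that, w.h.p., all target sets are admissible and the learned matrix $\hat M_n$ satisfies $F_n(\hat M_n)\le(1+\theta_n)\inf F_n$.

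The classifier $h_M$ takes a majority vote among the $k$ examples nearest to the query for $|\cdot|_M$. With labels $\{0,1\}$, a tied vote gives 1. As $h_M$ does not depend on the scale of $M$, we say that $M_n$ *converges in shape* to $N$ if $M_n/\operatorname{tr}M_n\to N/\operatorname{tr}N$ in probability.

### 3.2 Assumptions on the Distribution

The loss of LMNN is unbounded, so we need a moment condition that keeps isolated points from dominating it.

**Definition 1.** The distribution is *regular* if, for some $\kappa>1$, we have $\mathbb E\,w(X,Y)<\infty$, where
$$w(x,y)=\sup\left\{\frac{t^2\,P(B(x,\kappa t))}{P_y(B(x,t))^{1+2/d}}\;:\;t>0,\ P_y(B(x,t))\le\frac{\pi_y}{2}\right\}.$$

This definition requires no smoothness. It is implied by the usual *minimal mass* condition: the support of $P$ has finite diameter $D$, and for some $m>0$ we have $P_y(B(x,t))\ge mt^d$ for all $y$, all $x\in\operatorname{supp}P_y$ and all $t\le D$.

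**Lemma 2.** *The distribution is regular if it has minimal mass. It is also regular if $d\ge3$ and the classes are Gaussian with a common nonsingular covariance.*

The remaining results concern labels in $\{0,1\}$ and a smooth decision boundary.

**Definition 3.** Let $\varphi$ be $C^2$ on a neighborhood of a compact set $K$. The set $\Gamma=\{\varphi=0\}\cap K$ is a *smooth interface* if $\nabla\varphi\ne0$ on $\Gamma$, the surface measure of $\Gamma$ is positive, and that of $\Gamma\cap\partial K$ is zero. We write $\nu=\nabla\varphi/|\nabla\varphi|$ for the normal and $dS$ for the surface measure.

We consider two models.

**(S) Smooth noise.** Near a compact set $K$, the density $f$ is positive and $C^1$, and $\eta(x)=\Pr(Y=1\mid X=x)$ is $C^2$. The function $\varphi=\eta-1/2$ defines a smooth interface. As in [15], we measure the excess risk over $K$, conditionally on the sample:
$$\mathcal E_n(M)=\int_K|2\eta-1|\,\mathbf 1\{h_M\ne\mathbf 1_{\varphi>0}\}\,f\,dx .$$

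**(D) Deterministic labels.** The density $f$ is continuous and positive on a compact set $K$, and zero outside. The label is $Y=\mathbf 1\{\varphi(X)>0\}$, where $\varphi$ defines a smooth interface, and the distribution has minimal mass. We write $L_n(M)$ for the error probability of $h_M$, conditionally on the sample.

## 4 Theoretical Results

In each regime, we rescale the objective so that it has a deterministic limit, then minimize that limit. The next lemma justifies this approach. All lemmas are proved in the appendix.

**Lemma 4 (Convergence of minimizers).** *Let $G_n$ be random nonnegative convex functions on the PSD cone. Suppose they converge pointwise in probability to a finite function $G$ on an open convex set $O$ of positive definite matrices. Suppose also that the set $\mathcal S$ of minimizers of $G$ over $O$ is nonempty and compact. If $G_n(N_n)\le(1+\theta_n)\inf G_n$ w.h.p., then $\operatorname{dist}(N_n,\mathcal S)\to0$ in probability.*

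Every subsequence of $(k_n)$ has a further subsequence that is constant or tends to infinity. It is therefore enough to prove convergence in shape in these two cases, with the same limit.

### 4.1 Overlapping Classes

We describe the rescaled position of a target by a random vector $U$, defined conditionally on $(X,Y)$.

- If $k$ is constant, $U$ is chosen uniformly among the $k$ points nearest to the origin in a Poisson process of intensity $kf_Y(X)$.
- If $k\to\infty$, $U$ is uniform on the centered ball of volume $1/f_Y(X)$.

In both cases, the conditional law of $U$ is rotation invariant. Let $\sigma=\mathbb E|U|^2/d$.

**Lemma 5 (Limit of the objective).** *Let the distribution be regular, and let $k$ be constant or tend to infinity. For every positive definite $N$,*
$$\frac{\mathrm{Pull}_n(N/r^2)}{nk}\to\sigma\operatorname{tr}N .$$
*If moreover $\chi(N)<\kappa^2$, then*
$$\frac{\mathrm{Push}_n(N/r^2)}{nk^2}\to\Phi(N):=\frac{2\omega_d}{(d+2)\sqrt{\det N}}\;\mathbb E\Big[(f-f_Y)(X)\,\big(1+|U|_N^2\big)^{1+d/2}\Big].$$
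*Both limits are finite and hold in probability.*

**Theorem 6 (LMNN returns the Euclidean metric).** *Let the distribution be regular, with positive Bayes risk. For every $k=o(n)$ and every $\mu\in(0,1)$, the matrix $\hat M_n$ converges in shape to $I$.*

*Proof.* On the open convex set $O=\{N\succ0:\chi(N)<\kappa^2\}$, Lemma 5 gives
$$\frac{F_n(N/r^2)}{nk^2}\to G(N)=a\operatorname{tr}N+\mu\Phi(N).$$
Here $a=(1-\mu)\sigma/k$ for constant $k$, and $a=0$ if $k\to\infty$. Since the Bayes risk is positive,
$$\mathbb E(f-f_Y)(X)=\sum_{y\ne y'}\int f_yf_{y'}>0 .$$

Let $s=\operatorname{tr}N/d$. Given $X$, $Y$ and $|U|$, the mean of $|U|_N^2$ is $s|U|^2$. By Jensen's inequality, replacing $N$ with $sI$ does not increase the expectation in $\Phi$. It also preserves the trace. By the inequality of arithmetic and geometric means, it strictly increases the determinant unless $N=sI$. Hence $G(N)>G(sI)$ for $N\ne sI$.

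It remains to minimize over $s$. We have
$$\Phi(sI)=\frac{2\omega_d}{d+2}\,\mathbb E\Big[(f-f_Y)(X)\;s\big(s^{-1}+|U|^2\big)^{1+d/2}\Big].$$
This is strictly convex in $s$, because the second derivative of $s\,g(1/s)$ is $g''(1/s)/s^3$. It tends to infinity both as $s\to0$ and as $s\to\infty$. Thus $G$ has a unique minimizer $s^*I$, and Lemma 4 gives $r^2\hat M_n\to s^*I$ in probability. ∎

We now turn to the risk. Under (S), define
$$b=\frac{(\omega_df)^{-2/d}}{d+2}\left(\frac{\langle\nabla\eta,\nabla f\rangle}{f}+\frac{\Delta\eta}{2}\right),\qquad B_1=\int_\Gamma\frac{f}{4|\nabla\eta|}\,dS,\qquad B_2=\int_\Gamma\frac{fb^2}{|\nabla\eta|}\,dS .$$
In the next lemma, the metric may depend on the sample in any way, and no speed of convergence is needed.

**Lemma 7 (Risk under smooth noise).** *Assume (S) and $k\to\infty$. If $M_n$ converges in shape to $I$, then*
$$\mathcal E_n(M_n)=\frac{B_1}{k}+B_2r^4+o_P\Big(\frac1k+r^4\Big).$$

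**Theorem 8 (No first-order gain).** *Let the distribution be regular and satisfy (S), and let $k\to\infty$. Then*
$$\mathcal E_n(\hat M_n)-\mathcal E_n(I)=o_P\big(1/k+(k/n)^{4/d}\big).$$
*If $B_2>0$, then $\mathcal E_n(\hat M_n)/\mathcal E_n(I)\to1$ in probability. In that case, there is also a constant $c>0$, independent of the sequence $k$, such that $\mathcal E_n(\hat M_n)\ge c\,n^{-4/(d+4)}$ w.h.p.*

*Proof.* Under (S) the Bayes risk is positive. By Theorem 6, Lemma 7 applies to $\hat M_n$ as well as to $I$. The last claim follows from $\max\{1/k,(k/n)^{4/d}\}\ge n^{-4/(d+4)}$. ∎

### 4.2 Deterministic Labels

Under (D), only examples near $\Gamma$ contribute to the push term. For small $k$, the two terms then balance at a length $\rho$ larger than $r$, defined by
$$n\rho^{d+3}=r^2,\qquad\text{so that}\qquad (r/\rho)^{d+3}=kr .$$
Notice that $kr\to0$ exactly when $k=o(n^{1/(d+1)})$.

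**Lemma 9 (Few neighbors).** *Assume (D) and $kr\to0$. For every positive definite $N$, in probability,*
$$\frac{\mathrm{Push}_n(N/\rho^2)}{kn^2\rho^{d+1}}\to\Psi(N):=\int_{\mathbb R^d}\big[1-|v|_N^2\big]_+\left(\int_\Gamma f^2|\langle\nu,v\rangle|\,dS\right)dv .$$

**Lemma 10 (Many neighbors).** *Assume (D) and $\liminf kr>0$. For every positive definite $N$, the ratio $\mathrm{Push}_n(N/r^2)/(nk^2r)$ converges in probability to a finite limit $\Psi_1(N)$. The sublevel sets of $\Psi_1$ are compact sets of positive definite matrices.*

**Theorem 11 (Bounded anisotropy).** *Assume (D).*

1. *If $k=o(n^{1/(d+1)})$, then $\hat M_n$ converges in shape to the unique minimizer $N^*$ of*
$$(\det N)^{-1/2}\int_\Gamma f^2\,|N^{-1/2}\nu|\,dS\qquad\text{subject to } N\succ0,\ \operatorname{tr}N=d+1 .$$
*We have $N^*=I+W$, where $W$ is PSD, has trace one, and has as its range the span of the normals to $\Gamma$. In particular $\chi(N^*)\le2$, with equality exactly when all normals are parallel.*
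2. *For every $k=o(n)$, the condition number $\chi(\hat M_n)$ is bounded in probability as $n\to\infty$.*

*Proof.* Suppose that $kr\to0$. As $kn^2\rho^{d+1}=nkr^2/\rho^2$, Lemmas 2, 5 and 9 give
$$\frac{F_n(N/\rho^2)}{kn^2\rho^{d+1}}\to G(N)=(1-\mu)\sigma\operatorname{tr}N+\mu\Psi(N).$$
The substitution $v=N^{-1/2}u$ shows that
$$\Psi(N)=c_d\,(\det N)^{-1/2}A(N),\qquad A(N)=\int_\Gamma f^2|N^{-1/2}\nu|\,dS,$$
where $c_d=\int|u_1|[1-|u|^2]_+du$.

On a sublevel set of $G$, the trace is bounded. Then $A(N)$ is bounded away from zero, and hence so is $\det N$. A positive definite minimizer therefore exists.

This minimizer is unique because $\Psi$ is strictly convex. Indeed, the inner integral in Lemma 9 is positive for $v$ outside a proper subspace. For $N\ne N'$, the quantities $1-|v|_N^2$ and $1-|v|_{N'}^2$ have opposite signs on a nonempty open set, where the convexity inequality for the hinge is strict.

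As $\Psi$ is homogeneous, $\mu$ and $\sigma$ affect only the scale of the minimizer. Lemma 4 thus gives convergence in shape to $N^*$.

We now set the gradient of $G$ to zero. For some scalar $\lambda>0$,
$$\lambda I=N^{-1}+\frac1{A(N)}\int_\Gamma f^2\,\frac{N^{-1}\nu\nu^TN^{-1}}{|N^{-1/2}\nu|}\,dS .$$
Multiplying by $N^{1/2}$ on the left and on the right yields
$$\lambda N=I+W,\qquad W=\frac1{A(N)}\int_\Gamma f^2\,\frac{(N^{-1/2}\nu)(N^{-1/2}\nu)^T}{|N^{-1/2}\nu|}\,dS .$$
The matrix $W$ is PSD, and its trace is $A(N)/A(N)=1$. Hence $N^*=I+W$.

If $\mathcal V$ is the span of the normals, the range of $W$ is $N^{-1/2}\mathcal V$. Since $W$ commutes with $N$, this range is invariant under $N^{1/2}$, so it equals $\mathcal V$. The eigenvalues of $N^*$ lie in $[1,2]$, and their ratio reaches 2 exactly when $W$ has rank one. This proves the first part.

For the second part, we may pass to a subsequence on which either $kr\to0$ or $1/(kr)\to\tau<\infty$. The first case has just been treated. In the second, Lemmas 5 and 10 give
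$$\frac{F_n(N/r^2)}{nk^2r}\to(1-\mu)\tau\sigma\operatorname{tr}N+\mu\Psi_1(N).$$
The minimizers of this limit form a nonempty compact set of positive definite matrices, and Lemma 4 concludes. ∎

LMNN thus detects the relevant subspace, since it is the range of $W$. However, for small $k$ it stretches no direction by more than $\sqrt2$ relative to any other. We now compute the effect on the error.

**Lemma 12 (Risk for deterministic labels).** *Assume (D), and let $k$ be constant and odd. There is a constant $\gamma_{k,d}\in(0,\infty)$ such that, whenever $M_n$ converges in shape to a positive definite $N$,*
$$n^{1/d}L_n(M_n)\to\gamma_{k,d}\,(\det N)^{1/(2d)}\int_\Gamma f^{1-1/d}\,|N^{-1/2}\nu|\,dS\qquad\text{in probability.}$$

**Theorem 13 (Sharp bound on the gain).** *Assume (D), and let $k$ be constant and odd. Then $L_n(\hat M_n)/L_n(I)$ converges in probability to a constant $Q$, with*
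$$2^{-(d-1)/(2d)}\le Q\le\sqrt{1+1/d}.$$
*The lower bound is attained exactly when all normals to $\Gamma$ are parallel.*

*Proof.* By Theorem 11 and Lemma 12, $Q$ is the average of $(\det N^*)^{1/(2d)}|(N^*)^{-1/2}\nu|$ over $\Gamma$, with weight $f^{1-1/d}$. Since $N^*=I+W$ and $\operatorname{tr}W=1$,
$$2\le\det N^*\le(1+1/d)^d,\qquad 2^{-1/2}\le|(N^*)^{-1/2}\nu|\le1 .$$
Both lower bounds are equalities when $W=\nu\nu^T$. The first is strict when $W$ has rank at least two. ∎

### 4.3 Several Passes

Multi-pass LMNN [19] chooses the targets of each pass with the metric of the previous one. Let $\hat M_n^{(p)}$ be the result of $p$ passes on the same sample, with $p$ fixed.

**Corollary 14.** *Under the assumptions of Theorem 6, $\hat M_n^{(p)}$ converges in shape to $I$. Under those of Theorem 11(1), it converges in shape to a matrix of condition number at most $2^p$. For a flat interface with normal $\nu$, this matrix is $I+(2^p-1)\nu\nu^T$.*

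*Proof.* Suppose that one pass converges in shape to $N\succ0$. For a sequence $\theta_n$ that tends to zero slowly enough, the targets it selects are w.h.p. admissible for the transformed data $N^{1/2}X_i$. The objective at $M$ on the transformed data equals the objective at $N^{1/2}MN^{1/2}$ on the original data.

In the first case $N=I$, and Theorem 6 applies again. In the second, (D) is preserved by invertible linear maps. The next limit is therefore $N^{1/2}(I+W')N^{1/2}$, where $W'$ is given by Theorem 11 for the transformed distribution. Its condition number is at most $2\chi(N)$. For a flat interface, $W'=\nu\nu^T$ at every pass. Induction on $p$ concludes. ∎

## 5 Examples

We illustrate the results on three problems where one linear feature carries all the information.

**Two Gaussians.** Let the classes be $\mathcal N(m_0,\Sigma)$ and $\mathcal N(m_1,\Sigma)$, with $d\ge3$. The Bayes rule depends only on the projection on $\Sigma^{-1}(m_1-m_0)$. By Lemma 2 and Theorem 6, the limiting shape of the LMNN metric depends neither on this direction nor on $\Sigma$.

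**Irrelevant features.** Let $X$ be uniform on $[-1,1]^d$, with $\eta(x)=\frac12+\frac{x_1}{8}+\frac{x_1^2}{16}$ and $K=[-\frac12,\frac12]^d$. Here $B_2>0$. By Theorem 8, the excess risk of LMNN is at least of order $n^{-4/(d+4)}$, for every sequence $k\to\infty$ with $k=o(n)$. The feasible matrix $e_1e_1^T$ gives the one-dimensional rule, whose classical rate is $n^{-4/5}$ [6].

**A halfspace.** Let $X$ be uniform on $[-1,1]^d$ and $Y=\mathbf 1\{x_1>0\}$, with $k$ constant and odd. LMNN converges in shape to $\operatorname{diag}(2,1,\dots,1)$, and its error has order $n^{-1/d}$. The matrix $e_1e_1^T$ has error $O_P(1/n)$. Each further pass multiplies the leading term of the error by $2^{-(d-1)/(2d)}$. If the labels are flipped independently with any fixed probability in $(0,1/2)$, the limit becomes $I$ for every fixed number of passes.

## 6 Conclusion and Perspectives

We have identified the limit of the metric learned by LMNN, together with the leading term of its risk. At the scale of nearest neighbors, overlapping classes look isotropic, and the objective is minimized by the metric that chose the targets. With deterministic labels, the boundary adds a correction of trace one.

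These results concern fixed $d$ and small $(k/n)^{1/d}$. They do not contradict the gains observed on high-dimensional data, where this quantity is close to one. It remains to obtain finite sample versions, and to compute the risk under (D) when $k$ grows. It would also be useful to know whether a number of passes growing with $n$ can recover the rate of the relevant subspace.

## A Proofs of Lemmas

This appendix proves the lemmas of Sections 3 and 4. Two auxiliary lemmas are introduced along the way and labeled with letters. The positive constants $c$ and $C$ may change from line to line and never depend on $n$.

We use the Chernoff bound $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ for a binomial variable $Z$. We also use the following standard Poisson approximation. On a set of probability $O(1/n)$, the sample is within $O(1/n)$ in total variation of the Poisson process with the same mean measure. Moreover, Poisson processes converge in total variation when their intensities converge in $L^1$.

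**Proof of Lemma 2.** Under minimal mass, the constraint $P_y(B(x,t))\le\pi_y/2$ forces $t\le D$. Hence $w\le\|f\|_\infty\omega_d\kappa^d\,m^{-1-2/d}$.

In the Gaussian case, take $\kappa\le2$. The constants below do not depend on $\kappa$. Write $p=P_y(B(x,t))$. The constraint $p\le\pi_y/2$ forces $t\le|x|+C$.

On $B(x,\kappa t)$ we have $f/f_y\le e^{C(1+|x|)}$, as the log-likelihood ratios are affine. The dilation of center $x$ and ratio $\kappa$ changes $\log f_y$ by at most $C(\kappa-1)(1+|x|)^2$ on $B(x,t)$. Therefore
$$P(B(x,\kappa t))\le p\,e^{C(\kappa-1)|x|^2+C(1+|x|)} .$$
We also have $p\ge\min(t,1)^df_y(x)e^{-C(1+|x|)}$. Combining these bounds gives
$$w(x,y)\le f_y(x)^{-2/d}\,e^{C(\kappa-1)|x|^2+C(1+|x|)} .$$
Since $1-2/d>0$, the function $wf_y$ is integrable when $\kappa$ is close enough to 1. ∎

**Proof of Lemma 4.** Random convex functions that converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets [1, Theorem II.1]. The limit is convex, hence continuous.

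Fix $N^*\in\mathcal S$, and $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood of $\mathcal S$ lies in $O$. On the boundary of this neighborhood, $G\ge G(N^*)+2\gamma$ for some $\gamma>0$. So w.h.p. $G_n\ge G_n(N^*)+\gamma$ on the boundary. By convexity along segments starting at $N^*$, the same holds outside the neighborhood. But $G_n(N_n)\le G_n(N^*)+o_P(1)$, so $N_n$ lies inside w.h.p. ∎

**Proof of Lemma 5.** Write $u_{ij}=(X_j-X_i)/r$. The normalized push term is the average over $i$ of
$$H_i=\frac1{k^2}\sum_{j\in T_i}\sum_{l:\,Y_l\ne Y_i}\big[1+|u_{ij}|_N^2-|u_{il}|_N^2\big]_+ .$$
Let $H_i^-$ and $H_i^+$ be its minimum and maximum over admissible sets $T_i$. Let $V_i=P_{Y_i}(B(X_i,R_i))$, with $R_i=\infty$ if the class is too small. Given $(X_i,Y_i)$, for $4k/n\le p<\pi_{Y_i}$,
$$\Pr(V_i>p)\le\Pr\big(\mathrm{Bin}(n-1,p)<k\big)\le e^{-np/16}. \tag{1}$$
Thus w.h.p. $V_i\le\pi_{Y_i}/2$ for all $i$. It suffices to treat, for either sign, the exchangeable variables $\xi_i=H_i^\pm\,\mathbf 1\{V_i\le\pi_{Y_i}/2\}$.

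*Uniform integrability.* Condition on $(X_1,Y_1)=(x,y)$. A nonzero hinge requires
$$|u_{1l}|^2\le\lambda_{\min}(N)^{-1}+\chi(N)(1+\theta_n)^2R_1^2/r^2 .$$
As $\chi(N)<\kappa^2$, for large $n$ this implies $|X_l-x|\le\max(\kappa R_1,Cr)$. Let $Z$ count the examples of another label within that distance. Then
$$H_1^+\le C(1+R_1^2/r^2)\,Z/k .$$

Given the indices and positions of the examples of label $y$, the variable $Z$ is binomial, with mean at most $Ck+CnP(B(x,\kappa R_1))$. The conditional $L^2$ norm of $H_1^+$ is therefore at most
$$C\Big(1+\frac{R_1^2}{r^2}\Big)\Big(1+\frac nk\,P(B(x,\kappa R_1))\Big).$$
If $R_1\le r$, this is bounded because $f$ is. If $R_1>r$ and $V_1\le\pi_y/2$, the definition of $w$ gives
$$R_1^2\,P(B(x,\kappa R_1))\le wV_1^{1+2/d},\qquad\text{and hence}\qquad R_1^2\le wV_1^{2/d}.$$
The norm is then at most $Cw\,(1+nV_1/k)^{1+2/d}$.

By (1), all moments of $nV_1/k$ are bounded, uniformly in $x$ and $n$. So
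$$\mathbb E[\xi_1^2\mid X_1,Y_1]\le C(1+w(X_1,Y_1))^2 .$$
It follows that
$$\mathbb E[\xi_1\mathbf 1\{\xi_1>T\}]\le C\,\mathbb E[(1+w)\mathbf 1\{w>T^{1/4}\}]+C(1+T^{1/4})^2/T ,$$
which tends to zero as $T\to\infty$, uniformly in $n$.

*Local limit.* Condition on the first two examples. Almost surely, $X_1$ and $X_2$ are distinct Lebesgue points of every $f_y$, and $f_{Y_i}(X_i)>0$.

Suppose that $k$ is constant. On every bounded window, the labeled configurations $(u_{1j})_j$ and $(u_{2j})_j$ converge jointly in total variation to independent Poisson processes. Around $X_i$, label $y$ has intensity $kf_y(X_i)$. With probability arbitrarily close to one, a large window contains all targets and all points with a nonzero hinge. The $k$-th and $(k+1)$-th distances differ in the limit, so the admissible set is w.h.p. unique.

Suppose that $k\to\infty$. For $i=1,2$, the measure $k^{-1}\sum_{j\ne i:\,Y_j=y}\delta_{u_{ij}}$ converges in probability to $f_y(X_i)\,du$ on every bounded Borel set. Indeed, the means converge and the variances are $O(1/k)$. Hence $R_i/r\to(\omega_df_{Y_i}(X_i))^{-1/d}$, and all admissible sets agree up to $o_P(k)$ elements. The hinge is continuous and only a bounded window contributes, so the double sum converges to the corresponding double integral.

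In both cases, $(\xi_1,\xi_2)$ converges in law to a pair of independent, identically distributed variables. Their mean is
$$\mathbb E\Big[(f-f_Y)(X)\int\big[1+|U|_N^2-|v|_N^2\big]_+dv\Big]=\Phi(N),$$
where we used $\int[a-|v|_N^2]_+dv=\frac{2\omega_d}{d+2}\,a^{1+d/2}(\det N)^{-1/2}$.

*Conclusion.* For each $T$, the covariance of $\min(\xi_1,T)$ and $\min(\xi_2,T)$ tends to zero. By exchangeability, so does the variance of the average of the $\min(\xi_i,T)$. Uniform integrability lets us remove the truncation, and shows that $\Phi(N)$ is finite.

For the pull term, the summand $k^{-1}\sum_{j\in T_i}|u_{ij}|_N^2$ is at most $CR_i^2/r^2$, whatever $\chi(N)$. The same argument gives the limit $\mathbb E|U|_N^2=\sigma\operatorname{tr}N$. ∎

The remaining proofs integrate over a thin layer around $\Gamma$. The next lemma does this for all of them.

**Lemma A (Thin layer).** *Let $\Gamma$ be a smooth interface and $\delta=\delta_n\to0$. Let $e_n\ge0$ be measurable random functions on $K$ such that, for almost every $x$,*
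$$\big(\mathbb E\,e_n(x)^2\big)^{1/2}\le C(1+|\varphi(x)|/\delta)^{-2}. \tag{2}$$
*Write $x_n=z+\delta t\nu(z)$ and $x_n'=z'+\delta t'\nu(z')$. Suppose that, for almost all $t,t'\in\mathbb R$ and $z\ne z'$ in $\Gamma\cap\operatorname{int}K$,*
$$\mathbb E\,e_n(x_n)\to q(z,t),\qquad\mathbb E\,e_n(x_n)e_n(x_n')\to q(z,t)\,q(z',t').$$
*Then $\delta^{-1}\int_Ke_n\to\int_\Gamma\int_{\mathbb R}q\,dt\,dS$ in $L^2$.*

*Proof.* Extend $e_n$ by zero outside $K$. Take a small relatively open neighborhood $\Gamma'$ of $\Gamma$ in $\{\varphi=0\}$. For small $s_0$, the map $(z,s)\mapsto z+s\nu(z)$ is a diffeomorphism from $\Gamma'\times(-s_0,s_0)$ onto a neighborhood of $\Gamma$. Its Jacobian is bounded and tends to 1 as $s\to0$, and $|\varphi(z+s\nu(z))|\ge c|s|$.

On the rest of $K$, the function $|\varphi|$ is bounded away from zero. By (2), that part contributes $O(\delta)$ in $L^2$.

In the neighborhood, substitute $s=\delta t$. If $z\notin K$, the integrand eventually vanishes. The sets $\{z\in\partial K\}$ and $\{z=z'\}$ are null. Apply dominated convergence to the first moment, using (2), and to the second moment, using (2) and Cauchy–Schwarz. They converge to the stated limit and to its square. ∎

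Under (D), the function $\varphi$ is Lipschitz on $K$. Consequently,
$$|x-x'|\ge c\,|\varphi(x)|\quad\text{whenever }x,x'\in K\text{ have different labels.} \tag{3}$$
At $x_n=z+\delta t\nu(z)$, we have $\varphi(x_n+\delta v)/\delta\to|\nabla\varphi(z)|\,(t+\langle\nu(z),v\rangle)$. Seen from $x_n$ at scale $\delta$, the other class therefore becomes the halfspace
$$\Pi_{z,t}=\{v:\ t\,(t+\langle\nu(z),v\rangle)<0\}.$$

**Proof of Lemma 9.** Consider the U-statistic
$$J_n(N)=\sum_{i\ne l}\mathbf 1\{Y_i\ne Y_l\}\big[1-|X_i-X_l|_N^2/\rho^2\big]_+ .$$
Its mean is $n(n-1)\rho^d\int_Ke_n$, with the deterministic function
$$e_n(x)=f(x)\int\mathbf 1\{x\text{ and }x+\rho v\text{ have different labels}\}\,f(x+\rho v)\big[1-|v|_N^2\big]_+dv .$$
This function is bounded, and by (3) it vanishes when $|\varphi(x)|>C\rho$. Lemma A applies with $\delta=\rho$ and
$$q(z,t)=f(z)^2\int_{\Pi_{z,t}}[1-|v|_N^2]_+\,dv .$$
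For fixed $v$, the set $\{t:v\in\Pi_{z,t}\}$ has length $|\langle\nu,v\rangle|$. Hence $\mathbb EJ_n(N)\sim n^2\rho^{d+1}\Psi(N)$.

The kernel of $J_n$ takes values in $[0,1]$. Its mean is $O(\rho^{d+1})$, and its mean given one argument is $O(\rho^d)$. Thus
$$\operatorname{Var}J_n=O(n^2\rho^{d+1}+n^3\rho^{2d+1}).$$
Now $nr\to\infty$ and $\rho/r\to\infty$, so both $n\rho$ and $n^2\rho^{d+1}$ tend to infinity. The variance is therefore negligible compared with the squared mean, and $J_n(N)/(n^2\rho^{d+1})\to\Psi(N)$ in probability.

Next, $n\rho^d/k\to\infty$ and $n\rho^d\ge n^{1/(d+3)}$. Minimal mass, the Chernoff bound and a union bound give $\max_iR_i/\rho\to0$ in probability. For each $\varepsilon>0$, we thus have w.h.p.
$$k\,J_n(N)\le\mathrm{Push}_n(N/\rho^2)\le k(1+\varepsilon)\,J_n\big(N/(1+\varepsilon)\big).$$
The lemma follows from the continuity of $\Psi$. ∎

**Proof of Lemma 10.** Here $k\ge cn^{1/(d+1)}$. By minimal mass and the Chernoff bound, there is a constant $C_0$ such that w.h.p. $R_i\le C_0r$ for all $i$. With $H_i^\pm$ as in the proof of Lemma 5, set
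$$\xi_i=H_i^\pm\,\mathbf 1\{R_i\le C_0r\},\qquad g_n(x)=\mathbb E[\xi_1\mid X_1=x].$$
Given $X_1=x$, the variable $\xi_1$ has a bounded second moment. By (3), it vanishes when $|\varphi(x)|>Cr$.

At $x=z+rt\nu(z)$, the rescaled empirical measures converge as in the case $k\to\infty$ of Lemma 5. Their limits are now $f(z)\,dv$ on $\Pi_{z,t}$ for the other label, and $f(z)\,du$ on its complement for the same label. Hence $\xi_1$ converges in probability, and so in $L^1$, to
$$g(z,t)=f(z)^2\int_{D_{z,t}}\int_{\Pi_{z,t}}\big[1+|u|_N^2-|v|_N^2\big]_+\,dv\,du .$$
Here $D_{z,t}$ is the part outside $\Pi_{z,t}$ of a centered ball, whose radius is chosen so that this part has volume $1/f(z)$.

Apply Lemma A with $\delta=r$ to the two deterministic functions $fg_n$ and $f(x)\,\mathbb E[|\xi_1-g_n(x)|\mid X_1=x]$. We obtain
$$\frac{\mathbb E\,g_n(X)}{r}\to\Psi_1(N):=\int_\Gamma\int_{\mathbb R} f(z)\,g(z,t)\,dt\,dS,\qquad\frac{\mathbb E|\xi_1-g_n(X_1)|}{r}\to0 .$$
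The average of the independent variables $g_n(X_i)/r$ has variance $O(1/(nr))\to0$. This proves the convergence.

The same integral extends $\Psi_1$ to the PSD cone, where it is lower semicontinuous by Fatou's lemma. Let $N$ be singular. For small $|t|$, the set $\{v\in\Pi_{z,t}:|v|_N<1/2\}$ contains a ball and all its translates along a ray in the kernel of $N$. It has infinite volume, so $\Psi_1(N)=\infty$.

Finally, deleting the constant 1 from the hinge gives a lower bound on $\Psi_1$ that is lower semicontinuous and homogeneous of degree one. This bound is positive at every PSD matrix $N\ne0$. Indeed, for small $|t|$, the set $\Pi_{z,t}$ contains vectors of length $O(|t|)$, while $D_{z,t}$ contains a half-ball of fixed radius. By compactness of $\{N\succeq0:\operatorname{tr}N=1\}$, we get $\Psi_1(N)\ge c\operatorname{tr}N$. The sublevel sets are thus closed and bounded, and contain no singular matrix. ∎

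We now prepare the proofs of Lemmas 7 and 12. Let $M_n$ converge in shape to $N\succ0$. There is a deterministic sequence $\varepsilon_n\to0$ in $(0,1]$ such that, w.h.p., a multiple of $M_n$ lies in
$$\mathcal N_n=\{M:\ (1+\varepsilon_n)^{-1}N\preceq M\preceq(1+\varepsilon_n)N\}.$$
Let $\mathcal F_n(x)$ be the family of closed $M$-balls centered at $x$, with $M\in\mathcal N_n$, that contain exactly $k$ examples. Call such a ball *wrong* if its vote differs from $\mathbf 1\{\varphi(x)>0\}$. Let $\iota_n^+(x)$ indicate that some member of $\mathcal F_n(x)$ is wrong, and $\iota_n^-(x)$ that all members are.

The queries with a distance tie for $M_n$ lie in finitely many hyperplanes. Hence, w.h.p.,
$$\iota_n^-(x)\le\mathbf 1\{h_{M_n}(x)\ne\mathbf 1_{\varphi(x)>0}\}\le\iota_n^+(x)\quad\text{for almost every }x. \tag{4}$$
The two bounds no longer involve $M_n$. To control them when $k\to\infty$, we use a classical maximal inequality.

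**Lemma B (Maximal inequality).** *Let $A\subset\mathbb R^d$ be a Borel set and $|g|\le1$. For an ellipsoid $E$, let $Z(E)=\sum_ig(Y_i)\mathbf 1\{X_i\in E\cap A\}$. Then*
$$\Big\|\sup_E|Z(E)-\mathbb EZ(E)|\Big\|_{L^8}\le C_d\,\big(1+nP(A)\big)^{1/2}.$$

*Proof.* Ellipsoids form a VC class. The summands therefore form a class with envelope $\mathbf 1_A$, whose uniform entropy integral is bounded in terms of $d$. By [16, Theorem 2.14.1], the left-hand side is at most $C_d\|n_A^{1/2}\|_{L^8}$, where $n_A$ is the number of examples in $A$. This count is binomial, so $\mathbb E\,n_A^4\le C(1+nP(A))^4$. ∎

**Proof of Lemma 7.** Let $\delta=k^{-1/2}+r^2$. Passing to subsequences, we may assume that $k^{-1/2}/\delta\to\alpha$ and $r^2/\delta\to\beta$. We apply Lemma A to $e_n^\pm=2f|\varphi|\,\iota_n^\pm/\delta$.

For an ellipsoid $E$ centered at $x$, let
$$Z(E)=\sum_i(Y_i-\eta(x))\mathbf 1\{X_i\in E\},$$
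and let $\bar Z(E)$ be its mean for fixed $E$. If $E\in\mathcal F_n(x)$, the proportion of ones in $E$ is $\frac12+\varphi(x)+Z(E)/k$.

Expand $(\eta(x+u)-\eta(x))f(x+u)$ to second order. The linear term integrates to zero because $E$ is symmetric about $x$. Uniformly in $x\in K$, as the diameter of $E$ tends to zero,
$$\bar Z(E)=n\int_{E-x}\Big(\langle\nabla\eta,u\rangle\langle\nabla f,u\rangle+\tfrac12f\,u^T\nabla^2\eta\,u+o(|u|^2)\Big)du, \tag{5}$$
where $f$ and the derivatives are evaluated at $x$.

*Domination.* Let $t=|\varphi(x)|/\delta$ exceed a large constant, and set $s=t^{1/(2d+4)}$. Since $t\le r^{-2}$, we have $sr\to0$ uniformly in $x$.

Except with probability $e^{-cs^d}\le Ct^{-6}$, the ball $B(x,sr/2)$ contains more than $k$ examples. The members of $\mathcal F_n(x)$ have axis ratio at most 2, so they then lie in $B(x,sr)$. By (5), they satisfy
$$|\bar Z(E)|/k\le Cs^{d+2}r^2\le C\sqrt t\,\delta\le t\delta/2 .$$
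A wrong vote requires $|Z(E)|\ge kt\delta$, hence $|Z(E)-\bar Z(E)|\ge t\sqrt k/2$. By Lemma B with $A=B(x,sr)$ and Markov's inequality, this has probability at most $C(s^{d/2}/t)^8\le Ct^{-6}$.

Thus $\|e_n^\pm(x)\|_{L^2}\le Ct^{-2}$. For bounded $t$, the variable $e_n^\pm(x)$ is bounded. This proves (2).

*Local limit.* Now fix $t\in\mathbb R$, and let $x=z+\delta t\nu(z)$ and $a=(\omega_df(z))^{-1/d}$. For each $s>0$, the number of examples in $B(x,sar)$, divided by $k$, tends to $s^d$ in probability. So there are deterministic balls $B^-\subset B^+$, centered at $x$ and of radii $(a+o(1))r$, such that w.h.p. every $E\in\mathcal F_n(x)$ lies between them.

By (5), $\bar Z(E)/k=(b(z)+o(1))r^2$ uniformly over such $E$. The shell $A=B^+\setminus B^-$ satisfies $nP(A)=o(k)$. Lemma B therefore gives, again uniformly,
$$Z(E)-\bar Z(E)=Z(B^-)-\bar Z(B^-)+o_P(\sqrt k).$$

The variable $Z(B^-)$ is a sum of bounded independent terms, with variance $(1/4+o(1))k$. It obeys the central limit theorem. For $z\ne z'$, the two balls are eventually disjoint, and the covariance of the two sums is $O(k^2/n)=o(k)$. Their joint limit thus has independent coordinates.

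Consequently, the proportion of ones minus $\frac12$, divided by $\delta$, is the same up to $o_P(1)$ for all $E\in\mathcal F_n(x)$. It converges in law to $t|\nabla\eta(z)|+\zeta$, where $\zeta\sim\mathcal N(\beta b(z),\alpha^2/4)$. For almost every $t$, this limit has no atom at zero. Lemma A then applies to both signs, with
$$q(z,t)=2f|\nabla\eta|\,|t|\,\Pr\big(t\,(t|\nabla\eta|+\zeta)<0\big).$$
Integrating in $t$ gives
$$\int q\,dt=\frac{f\,\mathbb E\zeta^2}{|\nabla\eta|}=\frac{f}{|\nabla\eta|}\Big(\frac{\alpha^2}{4}+\beta^2b^2\Big).$$
By (4), $\mathcal E_n(M_n)/\delta^2\to\alpha^2B_1+\beta^2B_2$ in probability, which is the claim. ∎

**Proof of Lemma 12.** The statement does not depend on the scale of $N$, so assume $\det N=1$. We apply Lemma A with $\delta=n^{-1/d}$ and $e_n^\pm=f\iota_n^\pm$.

A wrong member of $\mathcal F_n(x)$ contains an example of the other label. By (3) and the bounded axis ratio, it contains $B(x,c|\varphi(x)|)$. This ball then holds at most $k$ examples. By minimal mass, this has probability at most $Ce^{-cn|\varphi(x)|^d}$, which proves (2).

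Around $z\in\Gamma\cap\operatorname{int}K$, rescale the sample by $1/\delta$. On bounded windows, it converges in total variation to a Poisson process of intensity $f(z)$, labeled by the sign of $\langle\nu(z),\cdot\rangle$. The limits at distinct points are independent. The query sits at $t\nu(z)$. In the limit, its $k$-th and $(k+1)$-th distances for $|\cdot|_N$ differ, so w.h.p. all members of $\mathcal F_n(x_n)$ contain the same examples.

Let $\psi(s)$ be the probability that most of the $k$ points nearest to the origin, in a Poisson process of unit intensity, have first coordinate larger than $s$. The map $v\mapsto f(z)^{1/d}N^{1/2}(v-t\nu)$ makes the intensity one and the metric Euclidean. It places the interface at distance $f(z)^{1/d}|t|/|N^{-1/2}\nu|$ from the query. For both signs, we thus have
$$q(z,t)=f(z)\,\psi\!\left(\frac{f(z)^{1/d}|t|}{|N^{-1/2}\nu|}\right),\qquad\int q\,dt=\gamma_{k,d}\,f^{1-1/d}\,|N^{-1/2}\nu| ,$$
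where $\gamma_{k,d}=2\int_0^\infty\psi$. This constant is positive and finite because $0<\psi(s)\le Ce^{-cs^d}$. Lemma A and (4) conclude. ∎
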